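\documentclass[a4paper]{lipics-v2021}
\usepackage{amssymb,amsmath,amsthm}
\hideLIPIcs
\nolinenumbers

\title{The Closure of BDD-Based Bucket Elimination Under Restrictions}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Proof complexity}
\keywords{bucket elimination, binary decision diagrams, restrictions, random XOR-formulas}

\newcommand{\XOR}{\text{XOR}}
\newcommand{\eqs}{\operatorname{eq}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\maketitle

\begin{abstract}
Mengel showed that fixing variables of a formula can slow down BDD-based bucket elimination exponentially when the variable orders are kept. We ask which formulas arise as restrictions of formulas that the algorithm refutes efficiently. We prove that, up to a polynomial, these are exactly the formulas with small tree-like OBDD refutations with weakening. This is true whether the algorithm uses one variable order or two. We then determine how many variables have to be fixed for a random system of $2n$ parity equations of sufficiently large constant width in $n$ variables. With high probability, among all unsatisfiable formulas from which one gets this system by fixing at most $k$ variables, the best runtime with static variable orders is $2^{\Theta(n/(k+1))}$, up to polynomial factors. As a consequence, there are formulas of linear size that are refuted in polynomial time with a single order, but that take time $2^{\Omega(n)}$ for all pairs of orders once one variable is fixed.
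\end{abstract}

\section{Introduction}

Bucket elimination with binary decision diagrams (BDDs), due to Pan and Vardi~\cite{PanV05}, decides a CNF-formula by removing its variables one at a time. Each clause starts out as a BDD. To remove $x$, the algorithm replaces the BDDs that mention $x$ by their conjunction and then quantifies $x$ existentially. The input is unsatisfiable exactly if the constant $0$ turns up. A run depends on the order in which the variables are removed and on the order in which the BDDs read them. In the \emph{single-order} variant, the two coincide.

Mengel~\cite{Mengel23} proved that two suitable orders refute the pigeonhole formulas $\text{PHP}_n$ in polynomial time, see also the experiments in~\cite{Bryant23}. He also found a restriction of $\text{PHP}_n$ on which the same orders take exponential time. In this paper, we read the latter result in the opposite direction: a formula may become easier when we \emph{undo} a restriction. Call $F'$ an \emph{extension} of $F$ if we get $F$ from $F'$ by fixing variables. Refuting an extension shows that $F$ is unsatisfiable. Which formulas have an extension that bucket elimination refutes efficiently, and how many variables does it take?

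We first show that $F$ has such an extension if and only if it has a small tree-like refutation in the OBDD proof system of Atserias, Kolaitis and Vardi~\cite{AtseriasKV04}. That system may use clauses repeatedly, combine them in any order, and \emph{weaken} a BDD to an arbitrary consequence. Bucket elimination has none of these options, but extensions recover all of them. Our construction needs only one order. So the second order, on which the upper bound of~\cite{Mengel23} relies, adds nothing to the closure under restrictions.

We then count the fixed variables. For random systems of $2n$ parity equations of large constant width, we show that the best runtime achievable with $k$ fixed variables is $2^{\Theta(n/(k+1))}$, up to polynomial factors. In particular, $\Theta(n/\log n)$ variables are necessary and sufficient for polynomial time. The upper bound uses a single order. The lower bound holds for all pairs of static orders and for all unsatisfiable extensions, whatever clauses they add.

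Finally, we use this trade-off to sharpen the non-closure result of~\cite{Mengel23}, which fixes all but $O(n)$ of $\Theta(n^2)$ variables and concerns one pair of orders. We give formulas in which fixing \emph{one} variable raises the runtime from polynomial to exponential in the formula size, for \emph{all} pairs of orders.

The easy direction of our characterization is essentially Segerlind's observation that quantifier elimination algorithms generate tree-like OBDD refutations~\cite{Segerlind07a,Segerlind07b}. Our result says that, up to restrictions, this abstraction loses nothing. Without restrictions it loses a lot: Itsykson and Ovcharov~\cite{ItsyksonO24} proved exponential lower bounds for such algorithms on unsatisfiable formulas, including some with short tree-like resolution proofs. Earlier, Itsykson, Knop, Romashchenko and Sokolov~\cite{ItsyksonKRS20} had used codes to get hard satisfiable linear systems. Both papers allow the BDD order to change during the run, which we do not. In our terms, their bounds concern the case $k=0$, as do those of Friedman and Xu~\cite{FriedmanX13} for random formulas in restricted OBDD systems. Lower bounds for tree-like refutations cannot give our trade-off, since these refutations simulate Gaussian elimination~\cite{AtseriasKV04}. The general idea of writing a proof into a formula to guide a weaker algorithm is known from the work of Beame, Kautz and Sabharwal~\cite{BeameKS04}, who used it for clause learning and related it to closure under restrictions. In a similar spirit, Buss and Yolcu~\cite{BussY24} showed that formulas with short resolution proofs arise by identifying variables in formulas with short regular resolution proofs.

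\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$, and $f\models g$ if every model of $f$ is a model of $g$. A CNF-formula is a set of non-empty, non-tautological clauses. For a partial assignment $a$, the \emph{restriction} $F|_a$ results from $F$ by removing the satisfied clauses and the falsified literals. If $F'|_a=F$, then $F'$ is an \emph{extension} of $F$, and it is a \emph{$k$-extension} if $a$ fixes at most $k$ variables. A $k$-extension may have many more variables than $F$, since variables can disappear together with satisfied clauses. We only care about unsatisfiable extensions, as the others say nothing about $F$.

All BDDs are ordered and reduced, see~\cite{Bryant86}. The size of a BDD is its number of nodes, where we always count both sinks. Fixing variables does not increase the size, and the size of a conjunction is at most the product of the sizes.

We use bucket elimination in the form of~\cite[Algorithm~1]{Mengel23}. It has an elimination order $\pi$ and a BDD order $\sigma$, and keeps a bucket for every variable. Each clause is turned into a BDD and put into the bucket of its $\pi$-first variable. The variables are then treated along $\pi$. For the variable $x$, the BDDs in its bucket are conjoined, two at a time, to a BDD $D$. If $D$ is the constant $0$, the algorithm stops and we call the run a \emph{refutation}. Otherwise, $\exists x D$ is put into the bucket of its $\pi$-first variable, or ignored if it is the constant $1$. A run is \emph{single-order} if $\pi=\sigma$.

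The \emph{size} of a run is the total size of all its BDDs, including those of the input clauses. It is polynomially related to the runtime. None of our bounds depends on the order of the conjunctions inside a bucket.

A \emph{tree-like OBDD refutation} of $F$ is a rooted tree in which every node $v$ has at most two children and carries a BDD $D_v$ in the variables of $F$. All these BDDs have the same order. The leaves compute clauses of $F$, the root computes $0$, and the BDD of every inner node is implied by the conjunction of the BDDs of its children. The size is the total size of the BDDs. Up to a polynomial, this is the tree-like version of the system with conjunction and weakening from~\cite{AtseriasKV04}, see~\cite{Segerlind07b}.

Our lower bounds use the standard fooling set method. For a partition $(L,R)$ of the variables, let $b_L$ and $b_R$ denote the two parts of an assignment $b$.

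\begin{lemma}\label{lem:fooling}
Let $S$ be a set of models of $f$ such that for all distinct $b,b'\in S$, one of $b_L\cup b'_R$ and $b'_L\cup b_R$ is not a model of $f$. Then every BDD for $f$ that reads $L$ before $R$ has size at least $|S|$.
\end{lemma}
\begin{proof}
If $b_L$ and $b'_L$ led to the same node, both mixed assignments would be accepted.
\end{proof}

\section{The Closure Under Restrictions}\label{sct:closure}

\begin{theorem}\label{thm:closure}
Let $F$ be a CNF-formula.
\begin{enumerate}
\item If bucket elimination has a refutation of size $s$ of some extension of $F$, with any two orders, then $F$ has a tree-like OBDD refutation of size at most $s$.
\item From $F$ and a tree-like OBDD refutation of $F$ of size $s$, one can compute in polynomial time an extension $F'$ and an order with which single-order bucket elimination refutes $F'$ in time polynomial in $s$ and the size of $F$.
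\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, let $F'|_a=F$, and extend $a$ arbitrarily to all variables that do not occur in $F$. Every BDD of the run is the input of at most one operation, so the BDDs contributing to the final $0$ form a tree. Each inner node of this tree is implied by its children, and this stays true when we restrict all BDDs by $a$. The leaves then compute clauses of $F$ or the constant $1$. We repeatedly delete leaves computing $1$. An inner node that loses all its children computes $1$ itself, so we end with a refutation of $F$.

For the second part, let $X=\{x_1,\ldots,x_n\}$ be the variables of $F$, numbered in the order of the refutation. We first show how to make bucket elimination build a prescribed BDD from clauses that disappear under a restriction.

\begin{claim}\label{clm:gadget}
Let $D$ be a BDD of size at most $s$ with order $x_1,\ldots,x_n$, and let $z$ be a new variable. One can construct in time polynomial in $n$ and $s$ an ordered set $Y$ of new variables and a CNF-formula $\Gamma(z,D)$ over $Y\cup\{z\}\cup X$ with the following properties.
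\begin{itemize}
\item Every clause contains a variable of $Y$ and is satisfied by setting $Y\cup\{z\}$ to $0$.
\item In the single order $Y,z,X$, eliminating $Y$ constructs only BDDs of size $O(s^2)$ and leaves only the BDD for $\bar z\lor D$.
\end{itemize}
\end{claim}
\begin{claimproof}
We encode the path that an assignment takes through $D$. Give the nodes of $D$ distinct codes in $\{0,1\}^\ell$, where $\ell=\lceil\log_2 s\rceil$, such that the $1$-sink gets $0^\ell$. Treat unused codes as further $1$-sinks. Let $D_c$ be the function computed from the node $c$. Let $\delta_i(c,b)$ be the $b$-successor of $c$ if $c$ is labeled by $x_i$, and $c$ itself otherwise.

The set $Y$ consists of blocks $Y_n,Y_{n-1},\ldots,Y_0$, in this order, of $\ell$ variables each. We impose the constraints
\begin{align*}
T_0&:\quad Y_0=0^\ell \text{ if } z=0, \text{ and } Y_0 \text{ is the source of } D \text{ if } z=1,\\
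T_i&:\quad Y_i=\delta_i(Y_{i-1},x_i) \qquad\text{for } i\in[n],\\
H_n&:\quad Y_n \text{ is not the $0$-sink}.
\end{align*}
For every constraint and every violating assignment to all of its variables, $\Gamma(z,D)$ has the clause excluding this assignment. Setting $Y\cup\{z\}$ to $0$ satisfies all constraints for all values of $X$, which gives the first property.

For $0\le i\le n$, define the function $H_i(Y_i,x_{i+1},\ldots,x_n)$ as follows. If $c$ is a sink or is labeled by some $x_j$ with $j>i$, then $H_i(c,\cdot)=D_c$. Otherwise $H_i(c,\cdot)=1$. For $i=n$ this is the constraint above, and we have
\begin{align*}
\exists Y_i\,(T_i\land H_i)=H_{i-1}\quad\text{for } i\in[n],\qquad \exists Y_0\,(T_0\land H_0)=\bar z\lor D.
\end{align*}

Assume inductively that, when the block $Y_i$ is reached, its buckets contain only $H_i$ and the clauses of $T_i$. Here $H_i$ is absent if it is the constant $1$. Otherwise it depends on $Y_i$, because $H_i(0^\ell,\cdot)=1$. All clauses of $T_i$ lie in the first bucket of the block. Since $T_i$ determines $Y_i$, quantifying a part of $Y_i$ in $T_i$ or $T_i\land H_i$ gives a function that depends on all remaining variables of $Y_i$. So the result of each bucket moves to the next one and picks up $H_i$ on the way. The block thus produces $\exists Y_i(T_i\land H_i)$, which continues the induction.

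Each BDD built in this block is a conjunction of clauses of $T_i$ and possibly $H_i$, or it has the form $\exists Y'\,T_i$ or $\exists Y'(T_i\land H_i)$ with $Y'\subseteq Y_i$. Fix its variables in $Y_i\cup Y_{i-1}\cup\{x_i\}$, or in $Y_0\cup\{z\}$ if $i=0$. These are at most $2\ell+1$ variables, and they precede all its other variables. Since $T_i$ then admits at most one value of $Y_i$, in all cases we are left with a constant or one of the functions $D_c$. Hence the size is at most $2^{2\ell+1}+s=O(s^2)$.
\end{claimproof}

We now take a new variable $z_v$ for every inner node $v$ of the refutation. For a node $u$, let $A_u$ be the disjunction of the $z_v$ over all proper ancestors $v$ of $u$. The formula $F'$ consists of
\begin{itemize}
\item the clause $A_u\lor C$ for every leaf $u$, where $C$ is the clause computed at $u$,
\item the formula $\Gamma(z_v,D_v)$ for every inner node $v$, each with its own set $Y$, and
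\item the clauses of $F$ that appear at no leaf.
\end{itemize}
Setting all new variables to $0$ gives $F$. The order starts with the sets $Y$, one after the other. It continues with the $z_v$, children before parents, and ends with $x_1,\ldots,x_n$.

By Claim~\ref{clm:gadget}, eliminating the sets $Y$ takes polynomial time and puts $\bar z_v\lor D_v$ into the bucket of $z_v$. We show by induction that every node $u$ other than the root contributes $A_u\lor D_u$ to the bucket of its parent, where as always constants $1$ are omitted. For leaves, this holds by construction. For an inner node $v$, conjoining the bucket of $z_v$ then gives
\begin{align*}
(\bar z_v\lor D_v)\land\Big(z_v\lor A_v\lor\bigwedge_{u\text{ child of }v}D_u\Big).
\end{align*}
Quantifying $z_v$ yields $D_v\lor A_v\lor\bigwedge_u D_u$. This equals $A_v\lor D_v$, because $\bigwedge_u D_u\models D_v$. If $v$ is not the root, this function is either $1$ or has the variable of the parent of $v$ as its first variable, as required. If $v$ is the root, it is $0$, so the conjunction was already $0$ and $F'$ is refuted. Each of these buckets holds at most three BDDs of size $O(s)$, and the buckets of $X$ are never reached. So the runtime is polynomial.
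\end{proof}

Applying the two parts one after the other, we can trade the second order for additional variables.

\begin{corollary}
If bucket elimination with two orders refutes an extension of $F$ in time $s$, then single-order bucket elimination refutes some extension of $F$ in time polynomial in $s$.
\end{corollary}

By the polynomial upper bound of~\cite{Mengel23}, this applies to $\text{PHP}_n$ and all its restrictions. Theorem~\ref{thm:closure} also shows that a proof system which is closed under restrictions and polynomially simulates single-order bucket elimination must polynomially simulate all tree-like OBDD refutations. On the negative side, Segerlind~\cite{Segerlind07b} gave formulas with resolution refutations of size $s$ whose tree-like OBDD refutations have size $2^{s^{\Omega(1)}}$. No extension of these formulas is refuted efficiently by bucket elimination.

\section{An Upper Bound with Few Fixed Variables}\label{sct:upper}

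The construction above fixes many variables. We next study how many are needed for systems of linear equations over $\mathbb F_2$.

Fix a constant $\Delta$. A \emph{$\Delta$-system} $E$ consists of $2n$ equations over a set $X$ of $n$ variables, each equation containing exactly $\Delta$ variables. The \emph{clauses of an equation} are those excluding its violating assignments, and $\XOR(E)$ consists of the clauses of all equations in $E$. For $T\subseteq E$, we write $\Sigma T$ for the equation we get by adding up the members of $T$. Constants in $O$- and $\Omega$-notation may depend on $\Delta$.

\begin{theorem}\label{thm:upper}
Let $E$ be an unsatisfiable $\Delta$-system and $k\ge0$. Then $\XOR(E)$ has a $k$-extension with a single-order refutation of size $n^2\cdot 2^{O(1+n/(k+1))}$. For $k=4n$, this extension has $O(n)$ clauses of width at most $\Delta+3$, and we get $\XOR(E)$ from it by setting all new variables to~$0$.
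\end{theorem}
\begin{proof}
For $k\le2$, any single-order run on $\XOR(E)$ itself has size $2^{O(n)}$. So let $k\ge3$. Choose $T\subseteq E$ such that $\Sigma T$ is the equation $0=1$. Let $r=\min(|T|,\lfloor(k+1)/2\rfloor)\ge2$, and split $T$ into non-empty blocks $T_1,\ldots,T_r$ of size at most $\lceil |T|/r\rceil=O(1+n/k)$. Write $\Sigma T_i$ as $\ell_i=b_i$, where $\ell_i$ is a linear form.

We use the $2r-1\le k$ new variables $z_1,\ldots,z_r,y_1,\ldots,y_{r-1}$ and put them in this order before $X$. With the convention $y_0=y_r=0$, let
\begin{align*}
P_i:=\XOR(T_i)\land\bar y_{i-1}\land\bar y_i,\qquad Q_i:=(y_{i-1}+\ell_i+y_i=b_i).
\end{align*}
Then $P_i\models Q_i$. The extension has the clauses $z_i\lor C$ for all clauses $C$ of $P_i$, the clauses $\bar z_i\lor C$ for all clauses $C$ of $Q_i$, and the clauses of $\XOR(E\setminus T)$. Setting the new variables to $0$ gives $\XOR(E)$.

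The bucket of $z_i$ involves $O(1+n/k)$ variables, so it contributes $2^{O(1+n/k)}$ to the size of the run. Its result is $P_i\lor Q_i=Q_i$. By induction, the bucket of $y_i$ then contains $Q_{i+1}$ and the sum of $Q_1,\ldots,Q_i$. Their conjunction has size $O(n)$, and quantifying $y_i$ adds the two equations. For $i=r-1$ they add up to $0=1$, so their conjunction is $0$. As $r\le 2n$, the size bound follows. For $k=4n$, all blocks are single equations.
\end{proof}

The last phase is the argument by which quantifier elimination solves Tseitin formulas~\cite{ItsyksonKRS20}, here applied to the path formed by the $y_i$.

\section{A Matching Lower Bound for Random Systems}\label{sct:lower}

In a \emph{random} $\Delta$-system, the equations are independent, each with a uniformly random set of $\Delta$ variables and a uniformly random right-hand side. We need the following properties, which we prove by standard union bounds in the appendix.

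\begin{lemma}\label{lem:random}
There are constants $\alpha,\gamma\in(0,1/4)$ and $\Delta_0$ such that for every $\Delta\ge\Delta_0$ there is a $\delta\in(0,\gamma)$ for which the following holds with $\varepsilon=\alpha/100$. With probability $1-o(1)$, a random $\Delta$-system is unsatisfiable and has these properties.
\begin{description}
\item[(P1)] If $1\le|T|\le\alpha n$, then $\Sigma T$ contains at least $\min(2\Delta|T|/3,\gamma n)$ variables.
\item[(P2)] Every $p\times q$ submatrix of the coefficient matrix has rank at least $\min(p,q)-\varepsilon n$.
\item[(P3)] For every set of at most $\delta n$ variables, at most $\varepsilon n$ equations contain one of them.
\end{description}
\end{lemma}

Let $F'|_a=F$ and consider a run on $F'$. We call the step from $D$ to $\exists zD$ a \emph{weakening} if $z$ is fixed by $a$ and $(\exists zD)|_a\ne D|_a$. A run on a $k$-extension has at most $k$ weakenings.

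\begin{theorem}\label{thm:lower}
For every $\Delta\ge\Delta_0$ there is a $c>0$ such that the following holds for all sufficiently large $n$. Let $E$ be a $\Delta$-system with (P1)--(P3), and let $F'|_a=\XOR(E)$. Then every refutation of $F'$ by bucket elimination with at most $k$ weakenings, with any two orders, contains a BDD of size at least $2^{cn/(k+1)}$.
\end{theorem}

The difficulty is that a weakening may throw away equations. Their variables can then be quantified cheaply elsewhere, which may throw away further equations. We will bound all such losses together by the rank that the system loses when the weakened equations are removed.

\begin{proof}
We identify sets of equations with vectors in $\mathbb F_2^E$, and write $\rk(A)$ for the rank of the left-hand sides of $A\subseteq E$. We use two facts about a satisfiable system $A$. A linear form is constant on its solutions if and only if it is the left-hand side of $\Sigma T$ for some $T\subseteq A$. An assignment to a set $Y$ of variables extends to a solution if and only if it satisfies all $\Sigma T$ with $T\subseteq A$ whose variables lie in $Y$.

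By (P1), every non-empty sum of at most $\alpha n$ equations has at least $\Delta$ variables. So a set $A$ of at most $\alpha n$ equations has independent left-hand sides, and
\begin{align}
\text{every assignment to fewer than $\Delta$ variables extends to a solution of $A$.}\label{eq:extend}
\end{align}
Also, every clause of $\XOR(E)$ belongs to only one equation.

Let $Z$ be the set of variables fixed by $a$. They occur in no equation, so after renaming we may assume $Z\cap X=\emptyset$. We view the run as a growing forest whose leaves are the clauses of $F'$, and in which every step is a binary conjunction or a quantification. A BDD is \emph{active} from its creation until it is used in a step; constants $1$ that are ignored stay active forever. At any time, each leaf lies below exactly one active BDD, possibly itself. By the definition of the buckets,
\begin{align}
\text{when $x$ is quantified in $D$, no other active BDD depends on $x$.}\label{eq:safe}
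\end{align}
Let $\eqs(D)$ be the set of equations that have a clause $C'|_a$ with $C'$ a leaf below $D$. Since $D$ is implied by its leaves, we have $\eqs(D)\models D|_a$.

We first select at most $k+1$ BDDs, one of which will turn out to be large. At any time, let $W^*$ be the union of the sets $\eqs(D)$ over all $D$ that have been weakened so far. Let $\mu$ be the maximum of $|W^*\cup\eqs(D)|$ over all active $D$. Initially $\mu\le1$, and each step at most doubles $\mu$. At the end $\mu>\alpha n$, since the equations of the constant $0$ are unsatisfiable. We stop the run as soon as $\mu\ge\alpha n/2$. Up to and including this moment we have $\mu\le\alpha n$, so \eqref{eq:extend} applies to $\eqs(D)$ for all BDDs $D$ built so far.

Let $D_1,\ldots,D_{r-1}$ be the inputs of the weakenings performed before we stop, in chronological order. Let $D_r$ be an active BDD attaining $\mu$ when we stop. Then $r\le k+1$. Let $t_j$ be the moment just before $D_j$ is weakened, and $t_r$ the moment we stop. Put
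\begin{align*}
W_j:=\eqs(D_1)\cup\dots\cup\eqs(D_j),\qquad W_0:=\emptyset,\qquad W:=W_r,
\end{align*}
so that $\alpha n/2\le|W|\le\alpha n$. Let $f_j$ be the function we get from $D_j|_a$ by setting all remaining variables outside $X$ to $0$. Then $W\models f_j$, and it suffices to prove the size bound for some $f_j$.

We next find out what $f_j$ implies. Fix $j$ and call the equations outside $W_{j-1}$ \emph{fresh}. Up to time $t_j$, no BDD $D$ with a fresh equation in $\eqs(D)$ is weakened. Call an equation \emph{touched} once one of its variables has been quantified.

\begin{claim}\label{clm:gather}
Up to time $t_j$, the following holds for every fresh equation $e$.
\begin{enumerate}
\item While $e$ is untouched, $D|_a$ implies every clause of $e$ that comes from a leaf below $D$.
\item If $e$ becomes touched by a quantification in $D$, then $D|_a\models e$ and all leaves that restrict to clauses of $e$ lie below $D$. In particular, from then on $e\in\eqs(D')$ for exactly one active~$D'$.
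\end{enumerate}
\end{claim}
\begin{claimproof}
After restricting by $a$, each step between the leaf and $D$ is a conjunction, or quantifies a variable not in $e$, or changes nothing. All these steps preserve the implied clause. This proves the first statement.

For the second, let $x$ be the variable that is about to be quantified, and let $D'$ be active with $e\in\eqs(D')$. Then $D'|_a$ implies a clause $C$ of $e$. By \eqref{eq:extend}, there is a model of $D'|_a$ that falsifies the $\Delta-1$ literals of $C$ not on $x$. Flipping $x$ in this model falsifies $C$ and thus $D'|_a$. So $D'$ depends on $x$, and $D'=D$ by \eqref{eq:safe}. Every clause of $e$ comes from some leaf, so the first statement gives $D|_a\models e$.
\end{claimproof}

Call $T\subseteq E$ a \emph{dependency} if $\Sigma T$ contains no variable.

\begin{claim}\label{clm:sums}
Let $T$ be a dependency of fresh equations. For an active $D$, let $T_D$ be the set of touched equations in $T\cap\eqs(D)$. Then, up to time $t_j$, we have $D|_a\models\Sigma T_D$.
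\end{claim}
\begin{claimproof}
We use induction on time. Initially all $T_D$ are empty. By Claim~\ref{clm:gather}, the sets $T_D$ always partition the touched equations of $T$. So a conjunction forms a disjoint union, which preserves the claim. In a weakening $T_D$ is empty, and other quantifications of variables in $Z$ change nothing.

Now let $x\notin Z$ be quantified in $D$. By Claim~\ref{clm:gather}, the newly touched equations of $T$ join $T_D$ and are implied by $D|_a$. So $D|_a\models\Sigma T_D$ also holds for the updated set $T_D$. For every other active $D'$, the function $D'|_a$ is satisfiable and does not depend on $x$. Hence the equation $\Sigma T_{D'}$ it implies does not contain $x$. Neither $\Sigma T$ nor any equation that is still untouched contains $x$. It follows that $\Sigma T_D$ does not contain $x$, so it is implied by $\exists x(D|_a)=(\exists xD)|_a$.
\end{claimproof}

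Split $W_j\setminus W_{j-1}$ into the set $G_j$ of equations that are touched at time $t_j$ and the set $U_j$ of those that are not. By Claim~\ref{clm:gather}, $f_j$ implies a clause $C_e$ of every $e\in U_j$. By Claim~\ref{clm:sums}, it implies $\Sigma S$ for every $S$ in the vector space
\begin{align*}
V_j:=\{T\cap G_j\mid T\subseteq E\setminus W_{j-1}\text{ is a dependency}\}.
\end{align*}

\begin{claim}\label{clm:dim}
$\sum_{j}\dim V_j\ge\sum_j|G_j|-\varepsilon n$.
\end{claim}
\begin{claimproof}
The dependencies inside a set $A$ form a space of dimension $|A|-\rk(A)$. The kernel of the map $T\mapsto T\cap G_j$ consists of the dependencies inside $E\setminus(W_{j-1}\cup G_j)$, a superset of $E\setminus W_j$. Therefore
\begin{align*}
\dim V_j&=|G_j|-\rk(E\setminus W_{j-1})+\rk(E\setminus(W_{j-1}\cup G_j))\\
&\ge|G_j|-\rk(E\setminus W_{j-1})+\rk(E\setminus W_j).
\end{align*}
When we sum over $j$, the ranks telescope to $\rk(E\setminus W)-\rk(E)$. We have $\rk(E)\le n$. Since $|E\setminus W|\ge n$, (P2) gives $\rk(E\setminus W)\ge n-\varepsilon n$.
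\end{claimproof}

Let $L$ consist of the first $\lfloor n/2\rfloor$ variables of $X$ in the BDD order, placing variables that do not occur in $F'$ arbitrarily, and let $R=X\setminus L$. Let $K_L$ be the space of all $T\subseteq W$ such that $\Sigma T$ has no variable in $L$, and define $K_R$ likewise. By (P2), both have dimension at most $\varepsilon n$. The sets $G_j$ and $U_j$ partition $W$, so one of the following two claims applies and completes the proof.

\begin{claim}
If $\sum_j|G_j|\ge\alpha n/4$, then the BDD of some $f_j$ has size at least $2^{\alpha n/(5r)}$.
\end{claim}
\begin{claimproof}
For $T\subseteq W$, let $\lambda(T)$ be the sum of those variables of $\Sigma T$ that lie in $L$. Let $N$ be the space of all $T\subseteq W$ for which $\lambda(T)$ is constant on the solutions of $W$. If $T\in N$, then $\lambda(T)$ is the left-hand side of $\Sigma T'$ for some $T'\subseteq W$. Then $T'\in K_R$ and $T+T'\in K_L$. So $\dim N\le2\varepsilon n$.

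The spaces $V_j$ have disjoint supports, so $\sum_j\dim(V_j\cap N)\le2\varepsilon n$. By Claim~\ref{clm:dim}, there is a $j$ with
\begin{align*}
d:=\dim V_j-\dim(V_j\cap N)\ge(\alpha/4-3\varepsilon)n/r\ge\alpha n/(5r).
\end{align*}
Choose $S_1,\ldots,S_d\in V_j$ independent modulo $N$. No non-trivial combination of the forms $\lambda(S_i)$ is constant on the solutions of $W$, so they jointly take all $2^d$ values there. Pick one solution for each value. These are models of $f_j$. If two of them, $b$ and $b'$, differ on $\lambda(S_i)$, then $b_L\cup b'_R$ violates $\Sigma S_i$ and thus $f_j$. Now apply Lemma~\ref{lem:fooling}.
\end{claimproof}

\begin{claim}
If $\sum_j|U_j|\ge\alpha n/4$, then the BDD of some $f_j$ has size at least $2^{\lfloor\delta n/\Delta\rfloor/(2r)}$.
\end{claim}
\begin{claimproof}
Say that an equation \emph{crosses} if it has variables in both $L$ and $R$. By the bounds on $K_L$ and $K_R$, all but $2\varepsilon n$ equations of $W$ cross. So $\bigcup_jU_j$ has more than $\varepsilon n$ crossing equations. Take a maximal family of them with pairwise disjoint variable sets. Its variables meet all these crossing equations, so by (P3) it has more than $\delta n$ variables. Let $M$ be a subfamily of size $\lfloor\delta n/\Delta\rfloor$.

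We shrink $M$ until $W$ puts no further constraints on its variables. For $M'\subseteq M$, let $J(M')$ be the space of all $T\subseteq W$ such that all variables of $\Sigma T$ occur in $M'$. It contains all subsets of $M'$, so the \emph{excess} $\dim J(M')-|M'|$ is non-negative. For $T\in J(M)$, the sum $\Sigma T$ has at most $\Delta|M|<\gamma n$ variables, so $|T|\le3|M|/2$ by (P1). A space of dimension $d$ contains a vector with at least $d$ ones. Hence $M$ has excess at most $|M|/2$.

If $M'$ has positive excess, take $T\in J(M')$ with $T\not\subseteq M'$. Since the left-hand sides of $W$ are independent, that of $\Sigma T$ is not a sum of left-hand sides from $M'$. So $\Sigma T$ contains some but not all variables of some $e\in M'$. Map each member of $J(M')$ to the coefficients of its sum on the variables of $e$. This map has kernel $J(M'\setminus\{e\})$, and the images of $T$ and $\{e\}$ are independent. So removing $e$ lowers the dimension by at least $2$ and the excess by at least $1$. Repeating this, we reach a set $M'$ of excess $0$ with $|M'|\ge|M|/2$. Every assignment to the variables of $M'$ that satisfies $M'$ then extends to a solution of $W$.

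Choose $j$ such that $M_j:=M'\cap U_j$ has size at least $|M|/(2r)$. For every $I\subseteq M_j$, take a solution $b^I$ of $W$ that falsifies all literals of $C_e$ over $L$ for $e\in I$, and all literals of $C_e$ over $R$ for $e\in M_j\setminus I$. It exists because the equations of $M'$ are disjoint and cross, so each of them can be satisfied with a variable on the other side. The $b^I$ are models of $f_j$. If $e\in I\setminus I'$, then $b^I_L\cup b^{I'}_R$ falsifies $C_e$ and thus $f_j$. Again, Lemma~\ref{lem:fooling} gives the bound.
\end{claimproof}

Since $r\le k+1$, the theorem follows with $c=\min(\alpha/5,\delta/(4\Delta))$.
\end{proof}

Combining Lemma~\ref{lem:random} with Theorems~\ref{thm:upper} and~\ref{thm:lower}, we get the trade-off.

\begin{corollary}\label{cor:tradeoff}
Fix $\Delta\ge\Delta_0$ and let $E$ be a random $\Delta$-system. Let $s_k$ be the smallest size of a refutation of a $k$-extension of $\XOR(E)$ by bucket elimination. With probability $1-o(1)$, for all $k\ge0$,
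\begin{align*}
2^{\Omega(n/(k+1))}\le s_k\le n^2\cdot2^{O(1+n/(k+1))}.
\end{align*}
This holds both for one order and for two. In particular, $s_k$ is polynomial if and only if $k=\Omega(n/\log n)$.
\end{corollary}

\section{Fixing a Single Variable}

In Corollary~\ref{cor:tradeoff}, the runtime changes gradually with the number of fixed variables. For other formulas, the whole change happens at once.

\begin{theorem}
There are unsatisfiable formulas $H_n$ with $O(n)$ clauses of constant width and a variable $t$ such that $H_n$ has a single-order refutation of size $O(n^2)$, while bucket elimination takes time $2^{\Omega(n)}$ on $H_n|_{t=0}$ for all pairs of orders.
\end{theorem}
\begin{proof}
Fix $\Delta\ge\Delta_0$ and an unsatisfiable $\Delta$-system $E$ with (P1)--(P3). Let $F'$ be the extension from Theorem~\ref{thm:upper} for $k=4n$, and let $Z$ be its set of new variables. Define
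\begin{align*}
H_n:=F'\land\bigwedge_{z\in Z}(t\lor\bar z).
\end{align*}
Put $t$ first in the order. Its bucket creates $O(n)$ BDDs of size $O(n)$ and results in the constant $1$. After that, the run is that of Theorem~\ref{thm:upper}.

The formula $H_n|_{t=0}=F'\land\bigwedge_{z\in Z}\bar z$ restricts to $\XOR(E)$ when $Z$ is set to $0$. For all orders, the clause $\bar z$ lies in the bucket of $z$. So the BDD $D$ in which $z$ is quantified satisfies $\exists zD=D|_{z=0}$. Hence no run has a weakening, and Theorem~\ref{thm:lower} applies with $k=0$.
\end{proof}

The exponent is optimal up to a constant factor, because $H_n$ has $O(n)$ variables.

\section{Conclusion}

We have shown that closing bucket elimination under restrictions gives exactly the tree-like OBDD refutations with weakening, for one order as for two. On random parity systems of large constant width, the number of fixed variables interpolates between the algorithm and the proof system, and we have determined the exponent along the way up to a constant factor.

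For solving, this means that the sensitivity found in~\cite{Mengel23} has a useful side. Auxiliary variables can make an unmodified solver follow any tree-like OBDD refutation. However, our general construction needs the refutation in advance, and a preprocessor that fixes the auxiliary variables can undo the gain.

Some questions remain. First, can the extension be computed from $F$ and a size bound alone, so that only the orders depend on the refutation? If the construction also preserved satisfiability in both directions, it would be an effective simulation in the sense of~\cite{PitassiS10}. Second, Theorem~\ref{thm:lower} uses one cut of the variables for all BDDs, and we do not know the trade-off when the BDD order may change during the run. Finally, one can run bucket elimination with more succinct structured circuits in place of BDDs. It would be interesting to know if its closure then matches the tree-like versions of the proof systems in~\cite{BerkholzM26}.

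\begin{thebibliography}{99}

\bibitem{AtseriasKV04}
A.~Atserias, P.~G. Kolaitis, and M.~Y. Vardi.
Constraint propagation as a proof system.
In \emph{CP 2004}.

\bibitem{BeameKS04}
P.~Beame, H.~Kautz, and A.~Sabharwal.
Towards understanding and harnessing the potential of clause learning.
\emph{J. Artif. Intell. Res.}, 22:319--351, 2004.

\bibitem{BerkholzM26}
C.~Berkholz and M.~Micun.
Proof systems based on structured circuits.
In \emph{SAT 2026}. arXiv:2605.12378.

\bibitem{Bryant86}
R.~E. Bryant.
Graph-based algorithms for Boolean function manipulation.
\emph{IEEE Trans. Computers}, 35(8):677--691, 1986.

\bibitem{Bryant23}
R.~E. Bryant.
Notes on ``Bounds on BDD-based bucket elimination''.
arXiv:2306.10337, 2023.

\bibitem{BussY24}
S.~Buss and E.~Yolcu.
Regular resolution effectively simulates resolution.
arXiv:2402.15871, 2024.

\bibitem{FriedmanX13}
L.~Friedman and Y.~Xu.
Exponential lower bounds for refuting random formulas using ordered binary decision diagrams.
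ECCC TR13-018, 2013.

\bibitem{ItsyksonKRS20}
D.~Itsykson, A.~Knop, A.~Romashchenko, and D.~Sokolov.
On OBDD-based algorithms and proof systems that dynamically change order of variables.
\emph{J. Symb. Log.}, 85(2):632--670, 2020.

\bibitem{ItsyksonO24}
D.~Itsykson and S.~Ovcharov.
On limits of symbolic approach to SAT solving.
In \emph{SAT 2024}, LIPIcs 305, pages 19:1--19:22.

\bibitem{Mengel23}
S.~Mengel.
Bounds on BDD-based bucket elimination.
In \emph{SAT 2023}, LIPIcs 271. arXiv:2306.00886.

\bibitem{PanV05}
G.~Pan and M.~Y. Vardi.
Symbolic techniques in satisfiability solving.
\emph{J. Autom. Reason.}, 35:25--50, 2005.

\bibitem{PitassiS10}
T.~Pitassi and R.~Santhanam.
Effectively polynomial simulations.
In \emph{ICS 2010}, pages 370--382.

\bibitem{Segerlind07a}
N.~Segerlind.
Nearly-exponential size lower bounds for symbolic quantifier elimination algorithms and OBDD-based proofs of unsatisfiability.
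arXiv:cs/0701054, 2007.

\bibitem{Segerlind07b}
N.~Segerlind.
On the relative efficiency of resolution-like proofs and ordered binary decision diagram proofs.
ECCC TR07-126, 2007.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:random}}

The expected number of solutions is $2^n2^{-2n}$, so the system is unsatisfiable with probability $1-o(1)$.

For (P1)--(P3), we generate each row of the coefficient matrix as the sum of $\Delta$ independent, uniformly random unit vectors, which we call \emph{picks}. Conditioning on the picks being distinct within every row gives our distribution. The probability of this event tends to $e^{-\Delta(\Delta-1)}>0$. So it suffices to show that each property fails with probability $o(1)$ for independent picks.

\subparagraph*{(P1).} Fix $t\le\alpha n$ rows and let $m=\Delta t$. Call a pick a \emph{repeat} if it equals an earlier one of the picks under consideration.

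First let $m\le n/128$, and put $y=64m/n\le1/2$. If the sum has fewer than $2m/3$ ones, then there are more than $m/6$ repeats. This has probability at most $2^m(m/n)^{m/6}=y^{\Delta t/6}$. There are at most $(2en/t)^t=(128e\Delta/y)^t$ choices of the rows. For large $\Delta$, the product of the two bounds is at most $y^t\le(64\Delta t/n)2^{1-t}$. Summing over $t$ gives $O(1/n)$.

Now let $m>n/128$, and condition on all but the last $m_0=\lfloor n/128\rfloor$ picks. Suppose these $m_0$ picks sum to a given vector $w$. Then $w$ has at most $m_0$ ones. Every coordinate outside the support of $w$ is picked an even number of times, so at least half of the picks are repeats or lie in the support of $w$. Each pick does so with conditional probability at most $2m_0/n\le1/64$. So the sum of the rows takes any given value with probability at most $2^{m_0}64^{-m_0/2}=4^{-m_0}$. Choose the absolute constants $\alpha$ and $\gamma$ so small that, for large $n$, there are at most $2^{m_0}$ pairs of a set of at most $\alpha n$ rows and a vector with at most $\gamma n$ ones. Then the union bound gives $2^{-m_0}=o(1)$.

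\subparagraph*{(P2).} Let $U\subseteq\mathbb F_2^n$ be a subspace of codimension at least $\varepsilon n$. There is a set $I$ of at least $\varepsilon n$ unit vectors that are independent modulo $U$. A row has no pick in $I$ with probability at most $(1-\varepsilon)^\Delta$. Otherwise, condition on the position of its first pick in $I$ and on all other picks. That pick is uniform in $I$, and at most one of its values puts the row into $U$. So a row lies in $U$ with probability at most $\eta:=(1-\varepsilon)^\Delta+1/(\varepsilon n)$.

If (P2) fails, there are a set $Q$ of columns and disjoint sets $B,B'$ of rows with $|B|<|Q|-\varepsilon n$ and $|B'|>\varepsilon n$ such that, on the columns $Q$, all rows of $B'$ lie in the span of $B$. Given the rows in $B$, this confines each row of $B'$ to a subspace of codimension more than $\varepsilon n$. There are at most $2^n3^{2n}$ choices of $Q,B,B'$. So the failure probability is at most $18^n\eta^{\varepsilon n}$, which is $o(1)$ if $\Delta$ is large enough in terms of $\varepsilon$.

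\subparagraph*{(P3).} A row meets a fixed set of at most $\delta n$ variables with probability at most $\delta\Delta$. So the failure probability is at most $2^n2^{2n}(\delta\Delta)^{\varepsilon n}$. This is $o(1)$ for a sufficiently small $\delta\in(0,\gamma)$. \qed

\end{document}
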